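# A Pigeonhole Proof of the Tutte-Like Theorem for Injective Flows on Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of a theorem of Kaushik and Aigerman: on a spherical triangle mesh, the rotated gradient of a discrete harmonic function with two pinned vertices has an injective flow. The proof is one count. Each of the $n-2$ unpinned vertices has a triangle through which the flow arrives and a triangle through which it leaves. No triangle can serve twice, and the mesh has only $2(n-2)$ triangles, so there are no other ways in or out. A variant of the count removes the theorem's genericity assumption, so that the flow is injective for every choice of positive weights, without perturbation.

## 1. Introduction

This paper concerns vector fields that are constant on each triangle of a mesh. Such fields are discontinuous, so their trajectories may merge or branch at edges and vertices. Kaushik and Aigerman [KA26] found a family for which this never happens, in analogy with Tutte's embedding theorem [Tut63]. One pins two vertices of a spherical mesh, solves a Laplace equation with positive weights, and rotates the gradient of the solution by $90^\circ$.

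The difficulty lies at the vertices. The original proof converts flux signs to parities and shows by an induction around each vertex that the parities detect injectivity. It then converts parities to indices of a 1-form and determines the indices from a discrete Poincaré–Hopf theorem [GGT06].

Our main contribution replaces this chain by a pigeonhole argument, the proof of Theorem 2. It uses two facts: a weighted average lies between its extreme terms, and a triangulated sphere with $n$ vertices has $2(n-2)$ triangles. We only show that a way in and a way out *exist* at each unpinned vertex. Uniqueness follows because no triangles are left over, and so does the behavior at the pinned vertices.

Like the original, Theorem 1 assumes that adjacent vertices have different values. Kaushik and Aigerman appeal to a perturbation when this fails. As a second contribution, Theorem 3 shows that the unperturbed field is already injective. The proof of Theorem 1 does not depend on this extension.

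## 2. Related Works

**Injective flows on meshes.** The local conditions for injectivity are due to Campen, Silva and Zorin [CSZ16], and we use them in the form given in [KA26]. The statements of Theorems 1 and 2 belong to [KA26], as does the computation behind Lemma 1. We prove all of them here.

**Counting critical points.** The absence of saddles, which underlies the theorem, is classical. It follows from Banchoff's critical point theorem [Ban67, Ban70] or from the index theorem of Gortler, Gotsman and Thurston [GGT06]. Ni, Garland and Hart [NGH04] use Laplace's equation to control the critical points of functions on meshes.

Banchoff's proof is the closest ancestor of ours, and we take from it the idea of assigning each triangle to its middle vertex. That route defines an index, proves a sum formula and bounds each term. For flows, one must then still show that the two triangles found at a vertex carry the flow in opposite senses. We select one triangle of each kind from the start, which makes the index, the sum formula and this last step unnecessary.

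**Bipolar orientations.** In a plane acyclic orientation with one source and one sink on a common face, the incoming edges at every other vertex are consecutive [RT86, TT86]. This is another form of the absence of saddles. It is usually proved by extending edges to monotone paths and applying the Jordan curve theorem, whereas our count constructs no paths. A tight double count of the kind we use appears for the related 2-orientations of quadrangulations [FFNO08, Section 2].

**Degenerate harmonic functions.** Proofs of Tutte's theorem usually treat equal values separately, through 3-connectivity and the non-planarity of $K_{3,3}$, or through perturbation [GGT06, Appendix A]. Benjamini and Lovász [BL03] control the zeros of a harmonic form by applying Euler's formula to the subgraph on which it does not vanish. Lemma 3 adapts that idea.

## 3. Problem Setting and Goal

### 3.1. Preliminaries

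Let $\mathcal M$ be a finite simplicial complex homeomorphic to the sphere, with $n$ vertices and non-degenerate Euclidean triangles. Triangles are closed, consistently oriented, and always listed counterclockwise. The directed sides of $(v,a,b)$ are $(v,a)$, $(a,b)$ and $(b,v)$. The neighbors of $v$ form a cycle, its *1-ring*, in which $b$ follows $a$ exactly when $(v,a,b)$ is a triangle.

If $\mathcal M$ has $E$ edges and $F$ triangles, then Euler's formula $n-E+F=2$ and the identity $2E=3F$ give

$$F=2(n-2). \tag{1}$$

A *vector field* $\mathbf u$ assigns to each triangle $\tau$ a vector $\mathbf u_\tau$ in its plane.

### 3.2. Exits and Entrances

**Definition 1.** Let $p\in\tau$ and $\mathbf u_\tau\ne0$. The triangle $\tau$ is an *exit* of $p$ if $p+\varepsilon\mathbf u_\tau\in\tau$ for all small $\varepsilon>0$. It is an *entrance* of $p$ if $p-\varepsilon\mathbf u_\tau\in\tau$ for all small $\varepsilon>0$.

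**Definition 2.** A point is *regular* if it has exactly one exit and exactly one entrance. A vertex is a *vortex* if it has neither.

In the language of [KA26], an exit has negative flux and an entrance has positive flux.

### 3.3. Injectivity Conditions

A *trajectory* is a continuous path $\gamma:\mathbb R\to\mathcal M$ that either rests at a vortex or is a concatenation of straight motions, finitely many in bounded time, each inside a triangle $\tau$ with velocity $\mathbf u_\tau$.

The flow is *injective* if every point $p$ has exactly one trajectory $\gamma_p$ with $\gamma_p(0)=p$. In that case, two trajectories that share a point are time shifts of each other, so trajectories never cross, merge or branch. Moreover, each map $p\mapsto\gamma_p(T)$ is a bijection, with inverse $p\mapsto\gamma_p(-T)$.

Interior points of a triangle with $\mathbf u_\tau\neq0$ are regular. The conditions of [CSZ16, KA26] concern the remaining points.

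**Property 1 (edge injectivity).** Every interior point of an edge is regular.

**Property 2 (vertex injectivity).** Every vertex is regular or a vortex.

Our goal is to establish both properties and to deduce injectivity from them.

## 4. Injective Flows via Counting

### 4.1. The Harmonic Function

Fix two distinct vertices $s,t$, called the *poles*, and call the other $n-2$ vertices *free*. Give each ordered pair of adjacent vertices a weight $w_{va}>0$. The weights need not be symmetric. Let $z$ be the solution of

$$z_s=1,\qquad z_t=-1,\qquad \sum_{a\sim v}w_{va}(z_a-z_v)=0\quad\text{for every free }v, \tag{2}$$

extended affinely over each triangle. A neighbor $a$ of $v$ is *higher* if $z_a>z_v$ and *lower* if $z_a<z_v$. Since the weights are positive, Equation (2) gives:

> **(H)** A free vertex that has a neighbor of different value has both a higher and a lower neighbor.

An edge or a triangle is *flat* if $z$ is constant on it.

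### 4.2. The Vector Field

Let $R$ denote counterclockwise rotation by $90^\circ$ in the plane of a triangle, and set

$$\mathbf u_\tau=R\,\nabla_\tau z. \tag{3}$$

Rotating the other way only reverses time. The following is the main theorem of [KA26], with the standing assumption from Section 4.1 of that paper made explicit.

**Theorem 1.** *If no edge is flat, then $\mathbf u$ satisfies Properties 1 and 2, and its flow is injective.*

### 4.3. Injectivity of the Flow (Proof of Theorem 1)

We use two routine lemmas, both proved in Appendix A. The first reads exits and entrances off the values of $z$.

**Lemma 1.** *Let $\tau=(v,a,b)$ be a triangle that is not flat.*

*(a) At an interior point of the side $(a,b)$, it is an exit iff $z_a\le z_b$, and an entrance iff $z_a\ge z_b$.*

*(b) At the vertex $v$, it is an exit iff $z_a\ge z_v\ge z_b$, and an entrance iff $z_a\le z_v\le z_b$.*

When no edge is flat, all these inequalities are strict. The two triangles at an edge traverse it in opposite directions, so by (a) one is the only exit and the other is the only entrance. This is Property 1. Property 2 is the heart of the matter.

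**Theorem 2 (vertex injectivity).** *If no edge is flat, then every free vertex is regular and both poles are vortices.*

*Proof.* By (H), a free vertex $v$ has a higher and a lower neighbor. Going once around its 1-ring, we therefore step somewhere from a higher neighbor to a lower one, and somewhere from a lower to a higher one. By Lemma 1(b), these steps give an exit and an entrance of $v$. Choose one such pair for each free vertex.

No triangle can serve twice as an exit or entrance of a vertex: its middle value identifies the vertex, and the order of its other two values decides between exit and entrance. Hence the $2(n-2)$ chosen triangles are distinct, and by (1) they are all the triangles of $\mathcal M$. None is left to be a further exit or entrance of any vertex, including $s$ and $t$. ∎

The second lemma passes from the local properties to the flow, and completes the proof of Theorem 1.

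**Lemma 2.** *If no triangle is flat and the field (3) satisfies Properties 1 and 2, then its flow is injective.*

### 4.4. Flat Edges

Next to a flat edge, the field is parallel to the edge. If the two adjacent vectors point the same way, they describe the same route, possibly at different speeds. In that case we fix either one of the two triangles to govern motion along the edge. The other is not counted as an exit or entrance at points of that edge. If the vectors are normalized to unit length, as in the experiments of [KA26], the choice makes no difference.

**Theorem 3.** *For all positive weights, every $\mathbf u_\tau$ is nonzero, and the two vectors at each flat edge point the same way. With the convention above, Properties 1 and 2 hold and the flow is injective.*

The count of Theorem 2, with one inequality made weak, gives the following lemma. It too is proved in Appendix A.

**Lemma 3.** *No triangle is flat. The neighbors of a pole are all lower or all higher. In the 1-ring of a free vertex, the higher neighbors form one nonempty run of consecutive vertices, and so do the lower neighbors.*

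*Proof of Theorem 3.* By Lemmas 3 and 1(b), the field is nowhere zero, the poles are vortices, and no flat edge contains a pole.

Let $v$ be free. No two consecutive neighbors have the value $z_v$, since no triangle is flat. So the 1-ring passes from the higher run to the lower run either directly or through a single neighbor $a$ with $z_a=z_v$. In the first case, Lemma 1(b) gives exactly one exit of $v$. In the second, it gives exactly the two triangles at the flat edge $va$. Their vectors are parallel to that edge, so both point from $v$ to $a$, and they count as one exit. In the same way, the passage from the lower run to the higher run gives exactly one entrance. This proves Property 2.

Every flat edge occurs in such a passage, so its two vectors point the same way and its interior points are regular. Lemma 1(a) handles the other edges as before. Thus Property 1 holds, and Lemma 2 applies. ∎

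## 5. Results on Special Meshes

**Symmetric meshes.** Flat edges occur for the simplest inputs. On a tetrahedron with unit weights, both free vertices have value $0$. On an octahedron with unit weights and opposite poles, the whole equator is flat. Theorem 3 covers these fields as they are.

**Higher genus.** The count also explains the failure observed in [KA26] for other topologies. A closed oriented mesh of genus $g$ has $2(n-2)+4g$ triangles. If no edge is flat, each triangle is an exit or an entrance of its middle vertex. That vertex is free, because by (H) the poles carry the maximum and the minimum of $z$. For $g>0$, some free vertex therefore receives more than two triangles, and Property 2 fails.

## 6. Conclusion

The theorem of Kaushik and Aigerman holds because a triangulated sphere has exactly enough triangles to give each free vertex one entrance and one exit. Harmonicity enters only through (H). The proofs therefore apply to every non-constant function with that property, and they are unaffected by rescaling each $\mathbf u_\tau$ by a positive factor.

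## Appendix A: Proofs of Lemmas

*Proof of Lemma 1.* The vector $R(b-a)$ is an inward normal of the side $(a,b)$, and

$$\langle \mathbf u_\tau,R(b-a)\rangle=\langle\nabla_\tau z,\,b-a\rangle=z_b-z_a .$$

A point moving from the boundary of $\tau$ stays in $\tau$ for a short time iff its velocity has non-negative inner product with the inward normal of every side containing it. Apply this to the velocities $\pm\mathbf u_\tau$. The side $(a,b)$ gives (a), and the sides $(v,a)$ and $(b,v)$ give (b). ∎

*Proof of Lemma 2.* A level set of $z$ meets a triangle $\tau$ in the empty set, a point, or a segment parallel to $\mathbf u_\tau$. Direct each such segment along $\mathbf u_\tau$. (A flat edge gives a single directed segment, by Property 1 and the convention of Section 4.4.)

Each level has finitely many segments, and they meet only at endpoints. The segments starting or ending at an endpoint correspond to its exits and entrances, so by Properties 1 and 2 there is exactly one of each. The segments therefore form disjoint directed closed polygons.

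A regular point lies on exactly one of these polygons, and a trajectory through it must follow that polygon, forward and backward, at the prescribed velocities. One lap takes a positive finite time, so this trajectory exists for all time. A vortex lies on no polygon, so its only trajectory is the constant one. ∎

*Proof of Lemma 3 (used only for Theorem 3).* Call the triangle $(v,a,b)$ a *descent* of $v$ if $z_a\ge z_v>z_b$, and an *ascent* of $v$ if $z_a\le z_v<z_b$. These are the steps of the 1-ring that enter a run of lower or of higher neighbors, respectively.

A flat triangle plays neither role, and no triangle serves twice. Indeed, if its three values differ, then $v$ is its middle vertex. If exactly two agree, then $(v,a)$ is its unique flat directed side, which again determines $v$. In both cases the sign of $z_b-z_v$ determines the role.

Let $G$ be the graph formed by the vertices and sides of the non-flat triangles. It contains a triangle, since $z$ is not constant. Say it has $m$ vertices, $e$ edges and $f$ faces on the sphere. Euler's formula gives $m-e+f\ge2$, whether or not $G$ is connected. Every face has at least three sides, so $2e\ge3f$. Hence

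$$f\le 2(m-2).$$

Every vertex of $G$ has a neighbor of different value. By (H), each free vertex of $G$ has both a higher and a lower neighbor, and so it has a descent and an ascent. This produces at least $2(m-2)$ distinct non-flat triangles. Each is a face of $G$, so they are all of its faces. The interior of a flat triangle would lie in a further face, so no triangle is flat, and $m=n$.

No triangle is left over. Each free vertex therefore has exactly one descent and one ascent, which means one lower run and one higher run. A pole has no descent or ascent, but it has a neighbor of different value. If that neighbor is lower, the absence of a descent forces all its neighbors to be lower. If it is higher, the absence of an ascent forces all of them to be higher. ∎
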